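# A Short Convergence Proof for PAGE-PG with a Capped Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

PAGE-PG is a variance-reduced policy gradient method that refreshes its gradient estimate at random times. Its convergence proof, due to Gargiani et al. (2022), rests on an imported variance estimate for importance weights between arbitrarily distant policies. We give a short, self-contained proof that never compares distant policies. The idea is to cap the usual PAGE potential at a constant. Above the cap, the chance of a refresh alone gives the required decrease. Below it, the step is short, and one geometric series controls both the variance and the smoothness. We obtain the original bound, with the same constants, for every step-size that the original theorem allows. The assumption of bounded importance weight variance is never used.

## 1. Introduction

Variance-reduced policy gradient methods correct an old gradient estimate with a few new trajectories. Those trajectories come from a new policy, so the correction carries importance weights. Controlling these weights is what makes the analysis harder than in supervised learning. The usual approach assumes that their variance is at most some constant $W$ for all pairs of policies, and then converts this assumption into a global mean-square Lipschitz estimate (Xu et al., 2019; 2020). Gargiani et al. (2022, Theorem 4.8) prove the convergence of PAGE-PG in this way.

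We show that the global estimate can be skipped. Both the value function and its gradient are bounded. A poor gradient estimate, however poor, can therefore do only bounded expected damage before the next refresh discards it. A potential function need not charge more than this amount. Once it is capped there, importance weights matter only for short steps, where they are easy to bound.

**Main contributions.**

- We prove the convergence theorem of PAGE-PG from one elementary lemma and one drift inequality. We use no Rényi divergence, no second derivative of an importance weight or of the value function, and no estimate from another paper.
- The same proof shows that the unmodified method has $\mathcal O(\epsilon^{-3})$ average sample complexity without the assumption on $W$.

## 2. Problem Setting

We work in the setting of Gargiani et al. (2022).

**Markov Decision Process.** Episodes have finite length $H$, rewards lie in $[-R,R]$ with $R>0$, and the discount factor is $\gamma\in(0,1)$. The state and action spaces may be continuous. A parameter $\theta\in\mathbb R^d$ determines a positive policy density $\pi_\theta(a\,|\,s)$. We write $\mathbb E_\theta$ for the expectation over a trajectory $\tau=(s_h,a_h)_{h<H}$ generated by $\pi_\theta$. With $r_h=r(s_h,a_h)$, the objective and its optimal value are

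$$
V(\theta)=\mathbb E_\theta\sum_{h<H}\gamma^h r_h,\qquad V^*=\sup_\theta V(\theta).
$$

**Policy Gradient.** For a target policy $\theta$ and a sampling policy $\theta'$, put

$$
Z_{\theta,h}=\sum_{j=0}^h\nabla\log\pi_\theta(a_j\,|\,s_j),\qquad
w_j=\frac{\pi_\theta(a_j\,|\,s_j)}{\pi_{\theta'}(a_j\,|\,s_j)},\qquad
\omega_h=w_0\cdots w_h .
$$

The GPOMDP estimator (Baxter & Bartlett, 2001) and its off-policy version (Papini et al., 2018) are

$$
g(\tau\,|\,\theta)=\sum_{h<H}\gamma^h r_h Z_{\theta,h},\qquad
g^{\omega_{\theta'}}(\tau\,|\,\theta)=\sum_{h<H}\gamma^h r_h\,\omega_h Z_{\theta,h}.
$$

Both are unbiased:

$$
\mathbb E_{\theta}\,g(\tau\,|\,\theta)=\mathbb E_{\theta'}\,g^{\omega_{\theta'}}(\tau\,|\,\theta)=\nabla V(\theta). \tag{1}
$$

Indeed, $V(\theta)=\mathbb E_{\theta'}\sum_h\gamma^h r_h\omega_h$ and $\nabla_\theta\omega_h=\omega_hZ_{\theta,h}$. Under Assumption 4.1 below, this derivative is bounded uniformly in $\tau$ and locally uniformly in $\theta$, so we may differentiate under the expectation. The choice $\theta'=\theta$ gives the on-policy case.

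**Notation.** We abbreviate the gradient correction as

$$
X(\tau;\theta,\theta')=g(\tau\,|\,\theta')-g^{\omega_{\theta'}}(\tau\,|\,\theta).
$$

By (1), its mean under $\mathbb E_{\theta'}$ is $\nabla V(\theta')-\nabla V(\theta)$.

## 3. Related Work

PAGE was introduced for nonconvex optimization by Li et al. (2021). Their analysis uses a potential that adds the squared estimation error, suitably weighted, to the optimality gap. Short accounts are given by Li (2021) and Lodhi (2026). These works *assume* a global mean-square Lipschitz estimate, which in our notation reads

$$
\mathbb E_{\theta'}\|X(\tau;\theta,\theta')\|^2\le C\|\theta-\theta'\|^2\qquad\text{for all }\theta,\theta'. \tag{2}
$$

Our uncapped potential, the calculation below the cap, and the use of Jensen's inequality to obtain smoothness all come from Li et al. (2021).

### 3.1. Variance-Reduced REINFORCE-type Methods

**Global control of the weights.** For policy gradient, (2) has to be proved. Xu et al. (2019; 2020) express the variance of a weight through a Rényi divergence, expand it to second order, and bound the remainder using $W$. They bound $\nabla^2V$ separately. Gargiani et al. (2022) import these results and add three lemmas: a version of (2), a recursion for the estimation error, and a bound on the accumulated error. The shortest earlier route we know replaces the last lemma by the potential of Li et al. and keeps the rest. From these works we retain the splitting of $X$ into a change of scores and a change of weights.

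**Modified algorithms.** Zhang et al. (2021) avoid $W$ by truncating the step, and Barakat et al. (2023) by normalizing it. Like us, they use the fact that nearby policies have bounded likelihood ratios. Paczolay et al. (2024) and Cesani et al. (2026) instead sample from a defensive mixture of the old and new policies. Each of these works changes the algorithm, so their results do not give the theorem considered here.

**Other ingredients.** Our one-step variance bound is an instance of the inequality of Bhatia & Davis (2000), and we include its one-line proof. Balancing the growth of importance weights against the discount is familiar in off-policy evaluation (see Liu et al., 2020). Truncating a Lyapunov function is a classical device in probability. What we believe to be new is that the refresh lets the PAGE potential be capped with no loss in its drift.

## 4. PAGE-PG

Fix $\theta_0$, a step-size $\eta>0$, batch-sizes $N,B\ge1$ and a probability $p\in(0,1]$. The initial estimate $v_0$ is the average of $g(\tau\,|\,\theta_0)$ over $N$ independent trajectories of $\pi_{\theta_0}$. For $t\ge0$, the method sets $\theta_{t+1}=\theta_t+\eta v_t$ and tosses an independent coin to choose

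$$
v_{t+1}=
\begin{cases}
\dfrac1N\displaystyle\sum_{i=1}^N g(\tau_i\,|\,\theta_{t+1}) & \text{with probability }p\quad\text{(a refresh)},\\[3mm]
v_t+\dfrac1B\displaystyle\sum_{i=1}^B X(\tau_i;\theta_t,\theta_{t+1}) & \text{with probability }1-p.
\end{cases}
$$

In both cases the $\tau_i$ are fresh independent trajectories of $\pi_{\theta_{t+1}}$.

### 4.1. Theoretical Analysis

We state the results here and prove them in Appendices A and B. The following assumptions hold for all $\theta$, $s$ and $a$, with positive constants $G$, $M$ and $\sigma$.

**Assumption 4.1 (Bounded score).** $\|\nabla\log\pi_\theta(a\,|\,s)\|\le G$.

**Assumption 4.2 (Smoothness).** The policy is twice differentiable in $\theta$, and $\|\nabla^2\log\pi_\theta(a\,|\,s)\|\le M$.

**Assumption 4.3 (Finite variance).** $\mathbb E_\theta\|g(\tau\,|\,\theta)-\nabla V(\theta)\|^2\le\sigma^2$.

As in the original theorem, let

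$$
L=\frac{MR}{(1-\gamma)^2}+\frac{2G^2R}{(1-\gamma)^3}.
$$

**Theorem 4.4.** *Let Assumptions 4.1–4.3 hold, let $C$ be any constant with $C\ge2L^2$, and let*

$$
\eta^2\le\min\left\{\frac{p}{1-p}\cdot\frac{B}{2C},\ \frac1{4L^2}\right\}, \tag{3}
$$

*where the first entry is $+\infty$ if $p=1$. Then, for every $T\ge1$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla V(\theta_t)\|^2\le\frac{2\,(V^*-V(\theta_0))}{\eta T}+\frac{\sigma^2}{N}+\frac{\sigma^2}{pNT}. \tag{4}
$$

**Remark 4.5.** Gargiani et al. (2022) assume in addition that $\operatorname{Var}(\omega_{H-1})\le W$ for all pairs of policies, and they take

$$
C=2(L^2+C_\omega),\qquad C_\omega=\frac{24RG^2(2G^2+M)(W+1)\gamma}{(1-\gamma)^5}. \tag{5}
$$

Since $C_\omega\ge0$, their theorem is a special case of Theorem 4.4. The extra assumption is restrictive. The two-action policy $\pi_\theta(1)=1/(1+e^{-\theta})$ satisfies Assumptions 4.1–4.3 but admits no finite $W$.

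Table 1 compares the proofs. The cap adds one case, which takes a single displayed line. It also does more than shorten the argument: with the constant (5), the global estimate (2) can fail (Appendix C). A proof through (2) must therefore enlarge $C$, and then covers fewer step-sizes than the theorem states.

*Table 1. Ingredients of the convergence proofs, including imported ones.*

| Ingredient | Original proof | Original with the PAGE potential | This proof |
|---|:-:|:-:|:-:|
| Uniform variance bound $W$ | yes | yes | no |
| Second-order expansion of a Rényi divergence | yes | yes | no |
| Separate bound on $\nabla^2V$ | yes | yes | no |
| Lemma on the accumulated error | yes | no | no |
| Mean-square bound on $X$ | all pairs | all pairs | nearby pairs |
| Cap on the potential | no | no | yes |

Both corollaries of the original theorem now hold without $W$.

**Corollary 4.6.** *Let Assumptions 4.1–4.3 hold, and fix $B\ge1$ and $C\ge2L^2$. Take $N=\max\{B,\lceil3\sigma^2/\epsilon^2\rceil\}$, $p=1/N$ and $\eta=\sqrt{B/(2CN)}$. As $\epsilon\to0$, an expected number $\mathcal O(\epsilon^{-3})$ of trajectories suffices to make the left side of (4) at most $\epsilon^2$.*

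**Corollary 4.7.** *In the setting of Theorem 4.4, suppose that $V^*-V(\theta)\le\lambda\|\nabla V(\theta)\|^2$ for some $\lambda>0$ and all $\theta$. Then $V^*-\max_{t\le T}\mathbb E\,V(\theta_t)$ is at most $\lambda$ times the right side of (4).*

## 5. Conclusions, Limitations & Future Works

The refresh in PAGE-PG already limits the damage done by large importance weights. Building this fact into the potential removes the global analysis of the weights, together with the assumption behind it. Two limitations remain.

**Boundedness.** The cap uses bounded rewards and bounded scores, both of which the original theorem also assumes. Gaussian policies with unbounded actions are not covered.

**Dependence on refreshes.** Above the cap, the proof needs a fixed chance of discarding the whole error. It does not apply as written to momentum estimators, which discard a fraction of the error at each step. We do not know whether another bounded potential handles them.

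## A. Technical Lemma

**Lemma A.1.** *Let Assumptions 4.1 and 4.2 hold, and put $\Lambda=1.1L$. If $\delta:=\|\theta-\theta'\|\le1.3(1-\gamma)/G$, then*

$$
\|\nabla V(\theta')-\nabla V(\theta)\|^2\le\mathbb E_{\theta'}\|X(\tau;\theta,\theta')\|^2\le\Lambda^2\delta^2 .
$$

*Proof.* The first inequality is Jensen's. For the second, write

$$
X=\sum_{h<H}\gamma^hr_h\big[(Z_{\theta',h}-Z_{\theta,h})+(1-\omega_h)Z_{\theta,h}\big].
$$

The bracket has norm at most $(h+1)(M\delta+G|\omega_h-1|)$. The numbers $\mu_h=(1-\gamma)^2(h+1)\gamma^h$, $h\ge0$, sum to one. Hence

$$
\|X\|\le\frac{R}{(1-\gamma)^2}\,(M\delta+GY),\qquad Y=\sum_{h<H}\mu_h|\omega_h-1|. \tag{6}
$$

Let $x=G\delta$ and $c=2\cosh x-2$. Each ratio $w_j$ lies in $[e^{-x},e^x]$ by Assumption 4.1, and has mean one given the trajectory up to $s_j$. Taking conditional expectations in $(e^x-w_j)(w_j-e^{-x})\ge0$ shows that its conditional second moment is at most $1+c$. By successive conditioning, $\mathbb E_{\theta'}\omega_h=1$ and $\mathbb E_{\theta'}\omega_h^2\le(1+c)^{h+1}$.

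The function $(\cosh x-1)/x^2$ increases for $x>0$, and $\cosh1.3<2$. Thus $c\le2(x/1.3)^2\le2(1-\gamma)^2$. In particular $\sqrt c\le1.1x$, and $\gamma c\le(1-\gamma)/2$ because $\gamma(1-\gamma)\le1/4$. By Cauchy–Schwarz,

$$
\mathbb E_{\theta'}Y^2\le\sum_{h\ge0}\mu_h\big[(1+c)^{h+1}-1\big]
=\frac{(1-\gamma)^2(1+c)}{(1-\gamma-\gamma c)^2}-1
=\frac{c\,(1-\gamma^2-\gamma^2c)}{(1-\gamma-\gamma c)^2}
\le\frac{4c}{(1-\gamma)^2}.
$$

Taking root mean squares in (6) now gives

$$
\big(\mathbb E_{\theta'}\|X\|^2\big)^{1/2}\le\frac{R}{(1-\gamma)^2}\Big(M+\frac{2.2\,G^2}{1-\gamma}\Big)\delta\le\Lambda\delta. \qquad\square
$$

## B. Proof of the Main Theoretical Results

*Proof of Theorem 4.4.* Put

$$
e_t=v_t-\nabla V(\theta_t),\qquad D_t=\frac2\eta\big(V^*-V(\theta_t)\big),\qquad u=\frac{1-\gamma}{\eta G}.
$$

We have $|V|\le R/(1-\gamma)$ and, by (1), $\|\nabla V\|\le\sum_{h\ge0}\gamma^hR(h+1)G=GR/(1-\gamma)^2$. The condition $\eta\le1/(2L)$ gives $u\ge4GR/(1-\gamma)^2$. Therefore, for all $t$,

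$$
\|\nabla V(\theta_t)\|\le\frac u4,\qquad 0\le D_t\le\frac{4R}{\eta(1-\gamma)}=u\cdot\frac{4GR}{(1-\gamma)^2}\le u^2. \tag{7}
$$

Define the potential, the cap and the capped potential by

$$
\Phi_t=D_t+\frac{\|e_t\|^2}{p},\qquad K=u^2+\frac{u^2}{16p},\qquad\Psi_t=\min\{\Phi_t,K\}.
$$

Let $\mathbb E_t$ denote expectation given the history up to $(\theta_t,v_t)$, which also determines $\theta_{t+1}$. We claim that

$$
\mathbb E_t\Psi_{t+1}\le\Psi_t-\|\nabla V(\theta_t)\|^2+\frac{\sigma^2}{N}. \tag{8}
$$

The claim suffices. A fresh batch of size $N$ has mean squared error at most $\sigma^2/N$, so $\mathbb E\Psi_0\le D_0+\sigma^2/(pN)$. Taking expectations in (8), summing over $t<T$ and using $\Psi_T\ge0$ gives (4).

**Above the cap: $\Phi_t\ge K$.** Use $\Psi_{t+1}\le u^2+\|e_{t+1}\|^2/p$ if there is a refresh, and $\Psi_{t+1}\le K$ otherwise. Then

$$
\mathbb E_t\Psi_{t+1}\le pu^2+\frac{\sigma^2}{N}+(1-p)K=K-\frac{u^2}{16}+\frac{\sigma^2}{N}.
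$$

Since $\Psi_t=K$ and $\|\nabla V(\theta_t)\|\le u/4$, this gives (8).

**Below the cap: $\Phi_t<K$.** Here $\|e_t\|^2\le pK\le17u^2/16$, so (7) gives $\|v_t\|\le(1+\sqrt{17})u/4\le1.3u$. The step $\eta v_t$ thus has length at most $1.3(1-\gamma)/G$, and Lemma A.1 applies along the segment from $\theta_t$ to $\theta_{t+1}$. Integrating the $\Lambda$-Lipschitz gradient along this segment yields

$$
\begin{aligned}
D_{t+1}&\le D_t-2\langle\nabla V(\theta_t),v_t\rangle+\eta\Lambda\|v_t\|^2\\
&=D_t-\|\nabla V(\theta_t)\|^2+\|e_t\|^2-(1-\eta\Lambda)\|v_t\|^2 .
\end{aligned} \tag{9}
$$

Given the history and no refresh, $e_{t+1}-e_t$ is an average of $B$ independent centered copies of $X(\tau;\theta_t,\theta_{t+1})$. By Lemma A.1, each has variance at most $\eta^2\Lambda^2\|v_t\|^2$. Hence

$$
\mathbb E_t\|e_{t+1}\|^2\le\frac{p\sigma^2}{N}+(1-p)\Big(\|e_t\|^2+\frac{\eta^2\Lambda^2}{B}\|v_t\|^2\Big). \tag{10}
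$$

Divide (10) by $p$ and add (9):

$$
\mathbb E_t\Phi_{t+1}\le\Phi_t-\|\nabla V(\theta_t)\|^2+\frac{\sigma^2}{N}-\Big(1-\eta\Lambda-\frac{(1-p)\eta^2\Lambda^2}{pB}\Big)\|v_t\|^2 .
$$

By (3) and $C\ge2L^2$, the last bracket is at least $1-1.1/2-1.21/4>0$. Since $\Psi_{t+1}\le\Phi_{t+1}$ and $\Psi_t=\Phi_t$, this proves (8). $\square$

*Proof of Corollary 4.6.* Condition (3) holds because $\eta^2=pB/(2C)$, $pB\le1$ and $C\ge2L^2$. Take

$$
T=N+\left\lceil\frac{6\,(V^*-V(\theta_0))}{\eta\epsilon^2}\right\rceil=\mathcal O(\epsilon^{-3}).
$$

Each term on the right of (4) is then at most $\epsilon^2/3$. The expected number of trajectories is at most $N+T(pN+B)=N+T(1+B)=\mathcal O(\epsilon^{-3})$. $\square$

*Proof of Corollary 4.7.* The smallest expected gap is at most the average of $\mathbb E[V^*-V(\theta_t)]$ over $t<T$. Apply the hypothesis to each term, and then use (4). $\square$

## C. Additional Details on the Constant $C$

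This appendix is not used in the proofs. It shows that (2) can fail with the constant (5), even under all four of the original assumptions.

Take $H=1$, one state, actions $a\in\{0,1\}$ and reward $Ra$. For $k\ge1$ and $\theta\in\mathbb R$, let

$$
\pi_\theta(1)=q(\theta)=\tfrac12\exp\big(-k-k\sin(\theta/k)\big).
$$

Then $q\le1/2$, and $\ell=\log q$ satisfies $|\ell'|\le1$ and $|\ell''|\le1$. The first two derivatives of $\log(1-q)$ are

$$
-\frac{q\,\ell'}{1-q}\qquad\text{and}\qquad-\frac{q\,\ell''}{1-q}-\frac{q\,(\ell')^2}{(1-q)^2}.
$$

So Assumptions 4.1–4.3 hold with $G=1$, $M=3$ and $\sigma=R$. Every importance weight has mean one and is at most $e^{2k}$, so we may take $W=e^{2k}$.

For $\theta=-k\pi/6$ and $\theta'=k\pi/2$ we have $\ell'(\theta)^2=3/4$ and $\ell'(\theta')=0$. Hence

$$
\mathbb E_{\theta'}|X|^2=\frac34R^2\,\frac{q(\theta)^2}{q(\theta')}=\frac38R^2e^k,\qquad|\theta-\theta'|^2=\frac{4\pi^2k^2}{9}.
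$$

Thus (2) requires $C/R^2\ge27e^k/(32\pi^2k^2)$. But as $R\to\infty$, the constant (5) satisfies

$$
\frac{C}{R^2}\to2\left(\frac{3}{(1-\gamma)^2}+\frac{2}{(1-\gamma)^3}\right)^2,
$$

which does not depend on $k$. For any $\gamma$, choosing first $k$ and then $R$ large violates (2).

Replacing $R$ by $R^2$ in $C_\omega$ would not be enough. For $R=1$ and $k=12$, (2) requires $C>96$, whereas $C\to50$ as $\gamma\to0$.

The failure affects only this intermediate estimate. By Theorem 4.4, the convergence theorem of Gargiani et al. (2022) is correct as stated.
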